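\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kinf}{\mathcal K_{\inf}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title{Optimal Perturbations in Kullback--Leibler Tail Bounds\\ for Beta Distributions and Dirichlet Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler (KL) tail bound for a Dirichlet process (DP) with parameter $\alpha\nu_0$ can be tightened by subtracting a \emph{perturbation} from $\alpha\nu_0$. Perrault \cite{P} proved this for perturbations of a prescribed form, whose mass stays bounded in $\alpha$ at any fixed threshold above the mean. We give a sharp non-asymptotic criterion that applies to perturbations of any shape and contains that theorem. We then find how large a perturbation can be if it must work for all test functions and thresholds at once: in the direction $\rho$, the critical mass is $\log(2\pi\alpha\chi^2(\rho\|\nu_0))/(2\,\KL(\rho\|\nu_0))+o(1)$. In the regular large deviation regime, these perturbations make the KL bound asymptotically equivalent to the tail probability, while the bound of \cite{P} exceeds it by a factor of order $\sqrt\alpha$.
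\end{abstract}

\section{Introduction}

Beta and Dirichlet distributions, and more generally Dirichlet processes (DPs) \cite{F}, are the standard posterior laws for an unknown probability. Estimates of their tails are a basic tool in the analysis of the Bayesian bootstrap and of posterior sampling algorithms \cite{B+}.

For $B\sim\Beta(a,b)$, several of the best exponential estimates have the form
\begin{equation}\label{eq:beta}
\log\PP[B\ge u]\le-(a+b-m)\,\kl\Big(\frac{a-m}{a+b-m},u\Big),\qquad \frac{a-m}{a+b-m}<u<1,
\end{equation}
where $\kl$ is the Kullback--Leibler (KL) divergence between Bernoulli laws. The larger the \emph{perturbation} $m$, the better the bound. D\"umbgen \cite{D} proved \eqref{eq:beta} for $m=0$, Henzi and D\"umbgen \cite{HD} for $m=(a+b)/(b+1)$ when $a\ge1$, and Perrault \cite{P} for a larger value $S(a,b,u)$ that depends on the threshold.

For $X\sim\DP(\alpha\nu_0)$, the perturbation is a measure $\eta\le\alpha\nu_0$ of mass $m$, and the bound reads
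\begin{equation}\label{eq:adm}
\log\PP\Big[\int f\,dX\ge u\Big]\le-(\alpha-m)\,\Kinf\Big(\frac{\alpha\nu_0-\eta}{\alpha-m},u,f\Big),
\end{equation}
with $\Kinf$ defined below. The case $\eta=0$ is the Chernoff bound (see \cite{P+}). By \cite{P0}, every $\eta$ with $m\le1$ is allowed. The main theorem of \cite{P} goes past unit mass: it fixes a part $\eta_0$ of $\alpha\nu_0$ and removes from it a mass governed by $S$, taken where $f$ is lowest. At a fixed threshold in the regular large deviation regime, all these bounds miss a factor of order $\alpha^{-1/2}$ (Corollary~\ref{cor:orders}). The Gaussian-type bounds of Belomestny et al.\ \cite{B+} contain such a factor, but they are not of the form \eqref{eq:adm}, and they require large atoms at both extremes of $f$.

Our first result, Theorem~\ref{thm:main}, proves \eqref{eq:adm} for perturbations of arbitrary shape, with $S$ replaced by a function $S^\star$ that cannot be increased. It implies the theorem of \cite{P}. It also raises the mass from $O(1)$ to order $\log\alpha$, which recovers the missing factor. No atoms are needed.

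The perturbations of \cite{HD,P0} have the advantage that they can be chosen before $f$ and $u$. How large can such a perturbation be?

Our second result, Theorem~\ref{thm:univ}, answers this up to an error tending to zero. For $\eta=m\rho$ with $\rho$ a fixed probability measure, the critical mass as $\alpha\to\infty$ is
\begin{equation}\label{eq:crit}
\frac{\log\big(2\pi\alpha\,\chi^2(\rho\|\nu_0)\big)}{2\,\KL(\rho\|\nu_0)}+o(1).
\end{equation}
When $\rho$ is $\nu_0$ conditioned on a set, and in particular in the Beta case, we find the critical mass exactly for every $\alpha$. Table~\ref{tab} compares these results with the earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Mass $m$ & One $\eta$ for all $(f,u)$ & Best bound / true tail\\
\hline
Chernoff \cite{D,P+} & $0$ & yes & order $\sqrt\alpha$\\
\cite[Theorem 2.3]{P0} & $\le1$ & yes & order $\sqrt\alpha$\\
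\cite[Theorem 3.1]{P} & $O(1)$ & no & order $\sqrt\alpha$\\
\hline
Theorem~\ref{thm:main} & order $\log\alpha$ & no & $O(1)$\\
Theorem~\ref{thm:univ} & \eqref{eq:crit} & yes & $1+o(1)$\\
\hline
\end{tabular}
\caption{Bounds of the form \eqref{eq:adm} as $\alpha\to\infty$, with $\nu_0,f,u$ fixed as in Corollary~\ref{cor:orders}.}
\label{tab}
\end{table}

\subsection{Notation and preliminaries}

Let $\Omega$ be a compact metric space, $\cM_1(\Omega)$ the set of its Borel probability measures with the weak topology, and $\cC(\Omega)$ the set of its continuous real functions. Throughout, $\alpha>0$, $\nu_0\in\cM_1(\Omega)$ and $X\sim\DP(\alpha\nu_0)$. The extreme values of $f\in\cC(\Omega)$ on $\Omega$ are $f_{\min}$ and $f_{\max}$. We take $u\in(f_{\min},f_{\max})$, since \eqref{eq:adm} is trivial for $u=f_{\min}$, and we set
\[
\Kinf(\nu,u,f)\triangleq\inf\Big\{\KL(\nu\|\mu):\mu\in\cM_1(\Omega),\ \int f\,d\mu\ge u\Big\},\qquad h_\lambda\triangleq1-\lambda(f-u).
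\]
A \emph{perturbation} is a measure $\eta=m\rho\le\alpha\nu_0$ with $\rho\in\cM_1(\Omega)$ and $0\le m<\alpha$. We associate with it
\[
t\triangleq\alpha-m,\qquad \nu\triangleq(\alpha\nu_0-\eta)/t.
\]
It is \emph{admissible} for $(f,u)$ if \eqref{eq:adm} holds, and \emph{universal} if it is admissible for all $(f,u)$.

\begin{lemma}[Variational formula \cite{HT,G+}]\label{lem:var}
For every $\nu\in\cM_1(\Omega)$,
\[
\Kinf(\nu,u,f)=\max_{0\le\lambda\le1/(f_{\max}-u)}\int\log h_\lambda\,d\nu .
\]
\end{lemma}

If $\lambda^\star$ is a maximizer, the concave objective has a non-negative derivative on $[0,\lambda^\star)$. Since $1/h_\lambda=1+\lambda(f-u)/h_\lambda$, this gives, with Fatou's lemma at the endpoint,
\begin{equation}\label{eq:sub}
\int\frac{d\nu}{h_\lambda}\le1\qquad\text{for }0\le\lambda\le\lambda^\star .
\end{equation}
By Jensen's inequality, as in the Donsker--Varadhan formula, it follows that
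\begin{equation}\label{eq:DV}
-\int\log h_\lambda\,d\rho\le\KL(\rho\|\nu)\qquad\text{for }0\le\lambda\le\lambda^\star .
\end{equation}

We write $X=G/G(\Omega)$, where $G$ is the Gamma process with shape $\alpha\nu_0$. Recall that $X$ is independent of $G(\Omega)$ and that $\EE\exp(\int\varphi\,dG)=\exp(-\alpha\int\log(1-\varphi)\,d\nu_0)$ for bounded measurable $\varphi$ with $\sup\operatorname{Re}\varphi<1$. For bounded measurable $y$, let
\[
W_y\triangleq\int y\,dG,\qquad D(y)\triangleq\EE\big[e^{-W_y}\mathbf 1\{W_y\ge0\}\big]\le1 .
\]
We use two identities, valid for positive measurable $h$ bounded away from $0$ and $\infty$:
\begin{align}
\EE\Big(\int h\,dX\Big)^{-\alpha}&=\exp\Big(-\alpha\int\log h\,d\nu_0\Big),\label{eq:MK}\\
\PP\Big[\int h\,dX\le1\Big]&=\exp\Big(-\alpha\int\log h\,d\nu_0\Big)\,D(1/h-1).\label{eq:tilt}
\end{align}
The first is the Markov--Krein identity of Cifarelli and Regazzini \cite{CR}: take $\varphi=1-h$ and integrate out $G(\Omega)$. The second is the usual exponential change of measure. Indeed, the event is $\{W_{1-h}\ge0\}$, and comparing moment generating functions shows that $W_{1-h}$ has the law of $W_{1/h-1}$ after tilting by $e^{W_{1-h}}$.

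\section{The largest perturbation for Beta distributions}\label{sec:beta}

In this section $B\sim\Beta(a,b)$ with $a,b>0$. The passage to DPs will involve events $\{Bp+(1-B)q\le1\}$ in which we control $p$ but not $q$. We therefore define the optimal perturbation by taking the worst case over $q$.

Let $C_{a,b}\triangleq\Gamma(a+b)/(\Gamma(a)\Gamma(b+1))$. As in \cite[Section 2]{HD}, we normalize the tail by
\begin{equation}\label{eq:T}
T(v)\triangleq\frac{\PP[B\ge v]}{(1-v)^b}=b\,C_{a,b}\int_0^1(1-s+sv)^{a-1}s^{b-1}\,ds .
\end{equation}
This function is continuous on $[0,1]$, with $T(0)=1$ and $T(1)=C_{a,b}$. For $p\in(0,1)$, the relation $q=(1-pv)/(1-v)$ is a bijection between $v\in(0,1)$ and $q\in(1,\infty)$, and
\begin{equation}\label{eq:pq}
q^b\,\PP[Bp+(1-B)q\le1]=q^b\,\PP[B\ge v]=(1-pv)^b\,T(v).
\end{equation}
For $p\in(0,1]$ and $L\in(0,\infty)$, we define
\begin{equation}\label{eq:Sstar}
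\Psi(p)\triangleq\max_{v\in[0,1]}(1-pv)^b\,T(v),\qquad S^\star(a,b,L)\triangleq a-\frac{\log\Psi(e^{-L})}{L}.
\end{equation}
We set $S^\star(a,b,L)\triangleq a$ for $L\le0$, and $S^\star(a,b,\infty)\triangleq\min(a,1)$. Note that $\Psi$ is continuous and $\Psi\ge\Psi(1)=1$. Hence the function
\[
\Lambda(L)\triangleq L^+S^\star(a,b,L)
\]
is continuous on $\mathbb R$. For $L>0$ and $p=e^{-L}$, it satisfies $e^{-\Lambda(L)}=p^a\Psi(p)$.

The first lemma gives an elementary substitute for $S^\star$. For fixed $L$, it grows like $(\log a)/(2L)$.

\begin{lemma}\label{lem:explicit}
The function $p\mapsto p^a\Psi(p)$ is non-decreasing on $(0,1]$. If $a\le1$, then $S^\star(a,b,\cdot)=a$. If $a>1$ and $0<L<\infty$, then
\[
S^\star(a,b,L)\ge\frac{\log\big(1+n_a(e^L-1)\big)}{L}\ge1,\qquad\text{where } n_a\triangleq\max\Big(1,\sqrt{\pi(a-1)/2}\Big).
\]
\end{lemma}

\begin{proof}
If $a\le1$, then $T$ is non-increasing by \eqref{eq:T}, so $\Psi=1$. Let $a>1$. Substituting $z=pv$,
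\[
p^{a-1}\Psi(p)=\max_{z\in[0,p]}\,(1-z)^b\,b\,C_{a,b}\int_0^1\big(p(1-s)+sz\big)^{a-1}s^{b-1}\,ds,
\]
which is non-decreasing in $p$. This proves the first claim. It also gives $p^a\Psi(p)\le p=1/(1+y)$, where $y\triangleq1/p-1$.

Let $p<1$. By \eqref{eq:pq} and \eqref{eq:tilt} on a two-point space, $p^a\Psi(p)=\sup_{q>1}\EE[e^{-W}\mathbf 1\{W\ge0\}]$. Here $W=yG_a+(1/q-1)G_b$, with independent standard Gamma variables of shapes $a$ and $b$. By Stirling's inequality, the density of $G_a$ is at most $(a-1)^{a-1}e^{1-a}/\Gamma(a)\le(2\pi(a-1))^{-1/2}$. So the density of $W$ is at most $1/\sigma$, with $\sigma\triangleq y\sqrt{2\pi(a-1)}$. Under this constraint the expectation is largest for the uniform law on $[0,\sigma]$. Therefore
\[
p^a\Psi(p)\le\frac{1-e^{-\sigma}}{\sigma}\le\frac1{1+\sigma/2},
\]
where we used $e^{-\sigma}\ge(2-\sigma)/(2+\sigma)$. The two estimates give $p^a\Psi(p)\le1/(1+n_ay)$.
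\end{proof}

For $0\le m<a$, we use from now on the notation
\[
k\triangleq a-m,\qquad t=a+b-m,\qquad x\triangleq k/t,
\]
\[
H(p,v)\triangleq p^k(1-pv)^b\,T(v),\qquad R(v)\triangleq\max_{p\in(0,1]}H(p,v).
\]
By \eqref{eq:Sstar}, for $0<L<\infty$,
\begin{equation}\label{eq:H}
m\le S^\star(a,b,L)\iff\max_{v\in[0,1]}H(e^{-L},v)\le1,
\end{equation}
and the same holds with strict inequalities. The function $H(\cdot,v)$ increases while $pv<x$ and decreases afterwards. Thus $R(v)=\PP[B\ge v]$ for $v\le x$, and $R(v)=H(x/v,v)$ for $v\ge x$, that is,
\begin{equation}\label{eq:R}
R(v)=\PP[B\ge v]\,e^{t\,\kl(x,v)}\quad(x\le v<1),\qquad R(1)=C_{a,b}\,\frac{k^kb^b}{t^t}.
\end{equation}
Proposition~\ref{prop:shape} shows that $R$ is quasi-convex. This identifies the best threshold-free perturbation in \eqref{eq:beta}.

\begin{lemma}\label{lem:beta}
Let $a>1$ and $0\le m<a$. Then \eqref{eq:beta} holds for all $u\in(x,1)$ if and only if
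\begin{equation}\label{eq:exact}
\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b+1)}\le\frac{(a+b-m)^{a+b-m}}{(a-m)^{a-m}\,b^b}.
\end{equation}
In that case, $m\le S^\star(a,b,L)$ for every $L<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:R}, inequality \eqref{eq:beta} says that $R(u)\le1$, and \eqref{eq:exact} says that $R(1)\le1$. Necessity follows by letting $u\to1$. Conversely, $R\le\max(R(0),R(1))$ by Proposition~\ref{prop:shape}(i), and $R(0)=1$. The last claim follows from $H(p,v)\le R(v)$ and \eqref{eq:H}.
\end{proof}

For example, when $a=b=100$, condition \eqref{eq:exact} allows $m=5.05$ at every threshold. The perturbation of \cite{HD} is about $1.98$, and that of \cite{P} is about $3.0$ at $u=0.6$.

The next lemma is the key step toward DPs. It shows that making the weights $p$ and $q$ random costs nothing, provided they are averaged through the negative moments that appear in \eqref{eq:MK}.

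\begin{lemma}\label{lem:random}
Let $P,Q$ be positive random variables such that $B,P,Q$ are independent. Suppose that $\EE P^{-a}=\bar p^{\,-a}$ with $\bar p\in(0,1)$. Then
\[
\PP[BP+(1-B)Q\le1]\le\Psi(\bar p)\,\EE Q^{-b}.
\]
\end{lemma}

\begin{proof}
By conditioning, we may assume that $Q=q$ is constant. Since $\Psi\ge1$, we may also assume that $q>1$. For $s>0$, let
\[
F(s)\triangleq\PP[Bs^{-1/a}+(1-B)q\le1].
\]
We must bound $\EE F(P^{-a})$. The function $F$ is continuous, vanishes on $(0,1]$, and is smooth and positive on $(1,\infty)$. There, with $p=s^{-1/a}$, it equals $\PP[B\ge(q-1)/(q-p)]$. Differentiating, we find that $F'(s)$ is a positive constant times
\[
p^{a+1}(1-p)^{b-1}(q-p)^{-a-b}.
\]
The logarithmic derivative of this expression in $p$ is
\[
\frac{a+1}p-\frac{b-1}{1-p}+\frac{a+b}{q-p}=\frac{(a+1)q-\big((a+b)q+1-b\big)p}{p(1-p)(q-p)}.
\]
The numerator is affine in $p$ and positive at $p=0$. Hence there is $s_1\ge1$ such that $F'$ increases on $(1,s_1]$ and decreases on $(s_1,\infty)$.

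The ratio $F(s)/s$ vanishes at $1$ and at infinity, so it has a maximizer $s_0>1$, and $F(s_0)=s_0F'(s_0)$. If $s_0\le s_1$, we would have $F(s_0)\le(s_0-1)F'(s_0)$, which is impossible. So $s_0>s_1$, and
\[
\widehat F(s)\triangleq s\,\frac{F(\max(s,s_0))}{\max(s,s_0)}
\]
is a concave majorant of $F$. Define $p'\le\bar p$ by $(p')^{-a}=\max(\bar p^{\,-a},s_0)$. Jensen's inequality, \eqref{eq:pq} and the monotonicity in Lemma~\ref{lem:explicit} give
\[
\EE F(P^{-a})\le\widehat F(\bar p^{\,-a})\le\bar p^{\,-a}(p')^a\,\Psi(p')\,q^{-b}\le\Psi(\bar p)\,q^{-b}.\qedhere
\]
\end{proof}

\section{Perturbations of any shape for Dirichlet distributions and DPs}\label{sec:DP}

We return to $X\sim\DP(\alpha\nu_0)$; finite $\Omega$ corresponds to Dirichlet distributions. Given a perturbation $m\rho$, we choose $a\ge m$ with $a\rho\le\alpha\nu_0$. The measure $a\rho$ plays the role of $\eta_0$ in \cite{P}. It need not be carried by $\{f>u\}$, and the mass is removed from it proportionally, not from the lowest values of $f$. The criterion depends on $f$ and $u$ through a single average $L$.

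From \cite{P} we borrow the idea of splitting $X$ into two independent DPs with a Beta weight. There, the two random averages of $f$ are replaced by their smallest possible values when the mass is chosen. Lemma~\ref{lem:random} makes this step unnecessary.

\begin{theorem}\label{thm:main}
Let $f\in\cC(\Omega)$ and $u\in(f_{\min},f_{\max})$. Let $\rho\in\cM_1(\Omega)$ and $a\in(0,\alpha)$ satisfy $a\rho\le\alpha\nu_0$, and let $m\in[0,a]$. Let $\lambda^\star$ be a maximizer in Lemma~\ref{lem:var} for $\nu=(\alpha\nu_0-m\rho)/(\alpha-m)$, and set
\[
L\triangleq-\int\log\big(1-\lambda^\star(f-u)\big)\,d\rho .
\]
If $m\le S^\star(a,\alpha-a,L)$, then
\[
\log\PP\Big[\int f\,dX\ge u\Big]\le-(\alpha-m)\,\Kinf\Big(\frac{\alpha\nu_0-m\rho}{\alpha-m},u,f\Big).
\]
In particular, this holds if $a>1$, $0<L<\infty$ and $e^{mL}-1\le n_a(e^L-1)$.
\end{theorem}

\begin{proof}
Let $b\triangleq\alpha-a$. We first show that, for every positive measurable $h$ bounded away from $0$ and $\infty$,
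\begin{equation}\label{eq:key}
D(1/h-1)\le e^{-\Lambda(\ell)},\qquad\text{where }\ell\triangleq-\int\log h\,d\rho .
\end{equation}
This is trivial for $\ell\le0$, so let $\ell>0$. Write $G$ as a sum of independent Gamma processes with shapes $a\rho$ and $\alpha\nu_0-a\rho$. Then $X=BX_1+(1-B)X_2$, where $B\sim\Beta(a,b)$, $X_1\sim\DP(a\rho)$ and $X_2\sim\DP(\alpha\nu_0-a\rho)$ are independent. By \eqref{eq:MK}, the variables $P\triangleq\int h\,dX_1$ and $Q\triangleq\int h\,dX_2$ satisfy
\[
\EE P^{-a}=e^{a\ell},\qquad\EE Q^{-b}=\exp\Big(-\alpha\int\log h\,d\nu_0-a\ell\Big).
\]
Lemma~\ref{lem:random} and \eqref{eq:tilt} now give $D(1/h-1)\le e^{-a\ell}\Psi(e^{-\ell})$, which is \eqref{eq:key}.

If $\lambda^\star=0$, then $\Kinf(\nu,u,f)=0$ and there is nothing to prove. Otherwise, let $0<\lambda<\lambda^\star$ and $\ell_\lambda\triangleq-\int\log h_\lambda\,d\rho$. The event $\{\int f\,dX\ge u\}$ equals $\{\int h_\lambda\,dX\le1\}$. Since $\alpha\nu_0=t\nu+m\rho$, identity \eqref{eq:tilt} reads
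\begin{equation}\label{eq:decomp}
\log\PP\Big[\int f\,dX\ge u\Big]=-t\int\log h_\lambda\,d\nu+m\ell_\lambda+\log D(1/h_\lambda-1).
\end{equation}
Let $\lambda\uparrow\lambda^\star$. By monotone convergence on $\{f>u\}$ and on $\{f\le u\}$, the first term tends to $-t\,\Kinf(\nu,u,f)$, and $\ell_\lambda\to L$. By \eqref{eq:key}, the other two terms add up to at most $m\ell_\lambda-\Lambda(\ell_\lambda)$. If $m\le\min(a,1)$, this is non-positive by Lemma~\ref{lem:explicit}. Otherwise the hypothesis forces $L<\infty$, and it tends to $mL-\Lambda(L)\le0$. The last assertion follows from Lemma~\ref{lem:explicit}.
\end{proof}

We now recall \cite[Theorem 3.1]{P} and deduce it. Let $\eta_0\le\alpha\nu_0$ be carried by $\{f>u\}$, with mass $a\in(0,\alpha)$, and set
\[
b=\alpha-a,\qquad f_0\triangleq\min_{\operatorname{supp}\eta_0}f,\qquad w\triangleq\frac{u-f_{\min}}{f_0-f_{\min}}\in(0,1].
\]
That theorem states that, for $m\le S(a,b,w)$, the measure $\eta\le\eta_0$ of mass $m$ minimizing $\int f\,d\eta$ is admissible. Here $S(a,b,w)=a$ if $a\le1$. If $a>1$, then $S(a,b,w)<a$, and $m\le S(a,b,w)$ implies
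\begin{equation}\label{eq:S}
\frac{w-x}{1-x}\,w^{-m}\le1\quad\text{if }w<1,\qquad m\le\frac{a+b}{b+1}\quad\text{if }w=1;
\end{equation}
see \cite[Section 2 and Proposition 5.1(i)]{P}.

\begin{corollary}\label{cor:source}
In this setting, let $m\le S(a,b,w)$ and $\rho\triangleq\eta_0/a$. Then $m\le S^\star(a,b,L)$, with strict inequality if $a>1$. Moreover, the bound \eqref{eq:adm} for $m\rho$ is at least as strong as the bound for $\eta$.
\end{corollary}

\begin{proof}
Since $\log h_\lambda$ is a non-increasing function of $f$, we have $\int\log h_\lambda\,d\eta\ge m\int\log h_\lambda\,d\rho$. The second claim thus follows from Lemma~\ref{lem:var}.

The first claim is clear if $a\le1$ or $\lambda^\star=0$. Otherwise, write $h=h_{\lambda^\star}$. By \eqref{eq:sub}, $\int h^{-1}d\nu\le1$ and $\int(f-u)h^{-1}d\nu\le0$. Jensen's inequality and $\nu\ge x\rho$ then give
\[
x(f_0-f_{\min})\,e^L\le x\int\frac{f-f_{\min}}h\,d\rho\le\int\frac{f-f_{\min}}h\,d\nu\le u-f_{\min}.
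\]
So $L\le\log(w/x)$, and Proposition~\ref{prop:shape}(iii) applies.
\end{proof}

When $m<a$, \eqref{eq:DV} and $\nu\ge x\rho$ show that
\begin{equation}\label{eq:range}
L\le\KL(\rho\|\nu)\le\log(1/x).
\end{equation}
Inside this range, no condition on $(a,b,m,L)$ weaker than that of Theorem~\ref{thm:main} is sufficient.

\begin{proposition}\label{prop:sharp}
Let $a>1$, $b>0$, $0<m<a$ and $0<L<\log(1/x)$, with $m>S^\star(a,b,L)$. There is an instance of the setting of Theorem~\ref{thm:main} on three points, with $\alpha=a+b$ and these values of $a,m,L$, in which $m\rho$ is not admissible.
\end{proposition}

\begin{proof}
Let $p\triangleq e^{-L}\in(x,1)$. By \eqref{eq:H} and continuity, $H(p,v)>1$ for some $v\in(0,1)$. We may assume that $v\ge x/p$. Indeed, if $v<x/p$, then $R(v)>1=R(0)$, and quasi-convexity gives $H(p,x/p)=R(x/p)\ge R(v)>1$.

Let $q\triangleq(1-pv)/(1-v)$. On $\Omega=\{0,1,2\}$, take $f=(1,1-p,1-q)$, $u=0$, $\alpha\nu_0=(0,a,b)$ and $\rho=\delta_1$. Then $t\,\Kinf(\nu,u,f)$ is the maximum over $\lambda\in[0,1]$ of the strictly concave function
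\[
k\log(1-\lambda(1-p))+b\log(1+\lambda(q-1)).
\]
Its derivative at $1$ is $(1-p)\big(bv/(1-pv)-k/p\big)$, which is non-negative because $pv\ge x$. So $\lambda^\star=1$, and $L$ has the prescribed value. By \eqref{eq:pq}, the tail probability equals $H(p,v)\,p^{-k}q^{-b}$. This exceeds $p^{-k}q^{-b}=e^{-t\,\Kinf(\nu,u,f)}$.
\end{proof}

If full support is required, move a mass $\varepsilon$ from the point $2$ to the point $0$. As $\varepsilon\to0$, the quantity $L$ and both sides of \eqref{eq:adm} converge to their values above, so \eqref{eq:adm} still fails.

\section{Universal perturbations}\label{sec:univ}

A universal perturbation controls more than half-spaces. For every non-empty closed convex set $\mathcal A\subset\cM_1(\Omega)$, it gives
\[
\log\PP[X\in\mathcal A]\le-t\inf_{\mu\in\mathcal A}\KL(\nu\|\mu).
\]
This follows from the separation argument of \cite[Section 2.2]{P0}. If $c\ge0$ is below the infimum, some hyperplane $\{\int f\,d\mu=u\}$ strictly separates $\mathcal A$ from the compact convex set $\{\KL(\nu\|\cdot)\le c\}$, and then $\Kinf(\nu,u,f)\ge c$.

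Sufficient conditions for universality come from Theorem~\ref{thm:main}, because the bound \eqref{eq:range} on $L$ does not involve $f$ or $u$. Necessary conditions come from the following lemma.

\begin{lemma}\label{lem:nec}
Let $m\rho$ be universal, with $m>0$. Let $y\ge-1$ be bounded and measurable, and suppose that it takes both signs with positive $\nu_0$-probability. Then
\[
m\int\log(1+y)\,d\rho\le-\log D(y).
\]
\end{lemma}

\begin{proof}
Suppose first that $y>-1$ is continuous, and set $h\triangleq1/(1+y)$. Apply \eqref{eq:adm} with $f=1-h$ and $u=0$, and take $\lambda=1$ in Lemma~\ref{lem:var}. This gives $\log\PP[\int h\,dX\le1]\le-t\int\log h\,d\nu$, which is the claim by \eqref{eq:tilt}.

For general $y$, the variable $W_y$ is infinitely divisible with infinite L\'evy measure, so it has no atom. Hence $D(y_n)\to D(y)$ whenever $y_n\to y$ in $L^1(\nu_0)$. If $\inf y>-1$, we conclude by approximating $y$ almost everywhere by continuous functions with values in $[\inf y,\sup y]$. In the remaining case, we apply the result to $y+\varepsilon$ and let $\varepsilon\downarrow0$.
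\end{proof}

\begin{corollary}\label{cor:univ}
Let $a\rho\le\alpha\nu_0$ with $1<a<\alpha$. Let $b=\alpha-a$, $0<m<a$ and $K_\nu\triangleq\KL(\rho\|\nu)$.
\begin{itemize}
\item[(i)] If $m\le S^\star(a,b,K_\nu)$, and in particular if $e^{mK_\nu}-1\le n_a(e^{K_\nu}-1)$, then $m\rho$ is universal.
\item[(ii)] If \eqref{eq:exact} holds, then $m\rho$ is universal. The converse is true when $a\rho=\alpha\nu_0(\cdot\cap A)$ for a Borel set $A$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), combine Theorem~\ref{thm:main} with \eqref{eq:range}, Proposition~\ref{prop:shape}(ii) and Lemma~\ref{lem:explicit}. For sufficiency in (ii), combine it with \eqref{eq:range} and Lemma~\ref{lem:beta}.

For the converse, let $v\in(0,1)$ and $q\triangleq(1-xv)/(1-v)$. Take $y=1/x-1$ on $A$ and $y=1/q-1$ elsewhere. Since $X(A)\sim\Beta(a,b)$, \eqref{eq:tilt} and \eqref{eq:pq} give $D(y)=x^mH(x,v)$. Lemma~\ref{lem:nec} yields $H(x,v)\le1$. Letting $v\to1$, we get $R(1)\le1$, which is \eqref{eq:exact}.
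\end{proof}

For a general direction $\rho$, two cases arise. If $L$ is well below its upper limit $\KL(\rho\|\nu)$, then \eqref{eq:key} leaves room to spare. If $L$ is close to that limit, then $1/h_\lambda$ must be close to $d\rho/d\nu_0$, and a Fourier estimate gives the exact constant.

\begin{theorem}\label{thm:univ}
Fix $\nu_0$ and $\rho\ne\nu_0$ in $\cM_1(\Omega)$ such that $r\triangleq d\rho/d\nu_0$ exists and is bounded. Let
\[
K\triangleq\KL(\rho\|\nu_0),\qquad\chi^2\triangleq\chi^2(\rho\|\nu_0)=\int(r-1)^2\,d\nu_0 .
\]
For every $\varepsilon>0$ and all sufficiently large $\alpha$, a perturbation $m\rho$ is
\[
\text{universal if }\ m\le\frac{\log(2\pi\alpha\chi^2)-\varepsilon}{2K},\qquad\text{not universal if }\ m\ge\frac{\log(2\pi\alpha\chi^2)+\varepsilon}{2K}.
\]
\end{theorem}

The assumption on $r$ is no restriction, since it follows from $m\rho\le\alpha\nu_0$ with $m>0$.

\begin{proof}
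If $m\rho$ is universal, Lemma~\ref{lem:nec} with $y=r-1$ and Proposition~\ref{prop:fourier}(ii) give
\[
mK\le-\log D(r-1)=\tfrac12\log(2\pi\alpha\chi^2)+o(1).
\]
This proves the second statement.

Now let $2mK\le\log(2\pi\alpha\chi^2)-\varepsilon$. All error terms below are uniform in $m,f,u$ and $\lambda$. Fix $M>1$ with $r\le M$, and set $a\triangleq\alpha/M$, so that $a\rho\le\alpha\nu_0$. Fix $\delta\in(0,K)$ such that
\[
\chi^2-6M\sqrt\delta\ge e^{-\varepsilon/2}\chi^2 .
\]
We have $d\nu/d\nu_0=(\alpha-mr)/t=1+O(\alpha^{-1}\log\alpha)$ uniformly on $\Omega$. In particular,
\begin{equation}\label{eq:KK}
m\,\KL(\rho\|\nu)=mK+o(1).
\end{equation}
Take any $(f,u)$ with $\lambda^\star>0$, and any $\lambda\in(0,\lambda^\star)$. Let $g\triangleq1/h_\lambda$ and $\ell\triangleq\int\log g\,d\rho$. By \eqref{eq:decomp} and the passage to the limit after it, it is enough to prove that
\begin{equation}\label{eq:goal}
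m\ell\le-\log D(g-1).
\end{equation}
This is clear if $\ell\le0$.

\emph{Case $0<\ell\le K-\delta$.} The function $s\mapsto\log(1+n_a(e^s-1))$ is concave on $[0,\infty)$ and vanishes at $0$. By \eqref{eq:key} and Lemma~\ref{lem:explicit},
\[
\frac{-\log D(g-1)}{\ell}\ge\frac{\log(1+n_a(e^{K-\delta}-1))}{K-\delta}=\frac{\log\alpha}{2(K-\delta)}+O(1).
\]
This exceeds $m$ for large $\alpha$.

\emph{Case $\ell>K-\delta$.} By \eqref{eq:sub}, $\int g\,d\nu_0\le1+o(1)$. The pointwise inequality $(\sqrt r-\sqrt g)^2\le r\log(r/g)-r+g$ gives
\[
\int(\sqrt r-\sqrt g)^2\,d\nu_0\le K-\ell-1+\int g\,d\nu_0\le\delta+o(1).
\]
By the Cauchy--Schwarz inequality, $\int|r-g|\,d\nu_0\le3\sqrt\delta$ for large $\alpha$. The map $z\mapsto\min((z-1)^2,M^2)$ is $2M$-Lipschitz, and $|r-1|\le M$. Hence
\[
\int\min\big((g-1)^2,M^2\big)\,d\nu_0\ge\chi^2-6M\sqrt\delta\ge e^{-\varepsilon/2}\chi^2 .
\]
Proposition~\ref{prop:fourier}(i) now yields
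\[
-\log D(g-1)\ge\tfrac12\log(2\pi\alpha\chi^2)-\tfrac\varepsilon4-o(1)\ge mK+\tfrac\varepsilon4-o(1).
\]
On the other hand, $m\ell\le mK+o(1)$ by \eqref{eq:DV} and \eqref{eq:KK}. So \eqref{eq:goal} holds for large $\alpha$.
\end{proof}

Finally, we measure the gain at a fixed threshold. We call $(\nu_0,f,u)$ \emph{regular} if $u>\bar f\triangleq\int f\,d\nu_0$ and the maximizer $\lambda_0$ in Lemma~\ref{lem:var} for $\nu_0$ is smaller than $1/(f_{\max}-u)$. For a Dirichlet distribution with positive parameters, every $u\in(\bar f,f_{\max})$ is regular.

\begin{corollary}\label{cor:orders}
Fix a regular $(\nu_0,f,u)$ and let $\alpha\to\infty$. For a perturbation $\eta$, let
\[
E_\alpha(\eta)\triangleq e^{-t\,\Kinf(\nu,u,f)}\Big/\,\PP\Big[\int f\,dX\ge u\Big].
\]
\begin{itemize}
\item[(i)] The perturbations allowed by \cite[Theorem 3.1]{P} have mass at most $(u-f_{\min})/(u-\bar f)$. For perturbations of bounded mass, $E_\alpha(\eta)$ is of order $\sqrt\alpha$.
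\item[(ii)] Let $\rho$ have a bounded density with respect to $\nu_0$, and suppose that $L_0\triangleq-\int\log h_{\lambda_0}d\rho>0$. The explicit condition of Theorem~\ref{thm:main} allows $m=(\log\alpha)/(2L_0)-O(1)$, and then $E_\alpha(m\rho)=O(1)$. No admissible multiple of $\rho$ has mass above $(\log\alpha)/(2L_0)+O(1)$.
\item[(iii)] There are universal perturbations $\eta_\alpha$ such that $E_\alpha(\eta_\alpha)\to1$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\psi(\lambda)\triangleq\int\log h_\lambda\,d\nu_0$, so that $\psi'(\lambda_0)=0>\psi''(\lambda_0)$. Then $r_0\triangleq1/h_{\lambda_0}$ is a bounded probability density with respect to $\nu_0$, and $V_0\triangleq\int(r_0-1)^2d\nu_0>0$. By \eqref{eq:tilt} and Proposition~\ref{prop:fourier}(ii), the tail probability is equivalent to $e^{-\alpha\psi(\lambda_0)}/\sqrt{2\pi\alpha V_0}$.

For a perturbation $m\rho$, the quantity $t\,\Kinf(\nu,u,f)$ is the maximum of the concave function $\alpha\psi(\lambda)+m\ell_\lambda$, where $\ell_\lambda=-\int\log h_\lambda\,d\rho$. Near $\lambda_0$, the function $\ell_\lambda$ and its derivative are bounded uniformly in $\rho$. So, for $m=O(\log\alpha)$, we have $\lambda^\star=\lambda_0+O(m/\alpha)$ and $L=\ell_{\lambda_0}+O(m/\alpha)$, and the maximum is $\alpha\psi(\lambda_0)+m\ell_{\lambda_0}+O(m^2/\alpha)$. Therefore
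\begin{equation}\label{eq:ratio}
E_\alpha(m\rho)=(1+o(1))\sqrt{2\pi\alpha V_0}\;e^{-m\ell_{\lambda_0}}.
\end{equation}
For arbitrary $m$, the choice $\lambda=\lambda_0$ still gives ``$\le$'' in \eqref{eq:ratio}.

(i) Let $\kappa\triangleq(\bar f-f_{\min})/(u-f_{\min})\in[0,1)$. We must show that $m\le1/(1-\kappa)$, which is clear if $a\le1$. If $a>1$, Markov's inequality gives $x\le a/\alpha\le\kappa w$, and Proposition~\ref{prop:shape}(iii) gives $m(w-x)\le w$. The bound follows. The second assertion is a consequence of \eqref{eq:ratio}.

(ii) Take $a=\alpha/M$, where $M>1$ bounds the density, and $m=(\log\alpha)/(2L_0)-c$. Then $e^{mL}\sim e^{-cL_0}\sqrt\alpha$, while $n_a(e^L-1)\sim(e^{L_0}-1)\sqrt{\pi\alpha/(2M)}$. The explicit condition thus holds for a large constant $c$. The other assertions follow from \eqref{eq:ratio}, since admissibility means $E_\alpha\ge1$.

(iii) Take $d\rho=r_0\,d\nu_0$. Then $\ell_{\lambda_0}=K$ and $V_0=\chi^2$. By Theorem~\ref{thm:univ}, there are universal perturbations $m\rho$ with $2mK=\log(2\pi\alpha V_0)-o(1)$, and \eqref{eq:ratio} concludes.
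\end{proof}

\section{Conclusion}

To first order, the size of a universal perturbation is limited by its information: the product $m\,\KL(\rho\|\nu_0)$ can reach $\frac12\log\alpha$ and no more. This is exactly what the KL bound needs to become asymptotically exact. Theorem~\ref{thm:main} and Corollary~\ref{cor:univ} hold for every $\alpha$, whereas the $o(1)$ term in \eqref{eq:crit} is not explicit. An exact description of the universal perturbations at fixed $\alpha$, beyond the directions in Corollary~\ref{cor:univ}(ii), is left open.

\section{Appendix}

The first proposition uses the notation of Section~\ref{sec:beta}. The function $j$ in its proof is the ratio of derivatives studied in \cite{HD,P}.

\begin{proposition}\label{prop:shape}
Let $a>1$, $b>0$ and $0\le m<a$.
\begin{itemize}
\item[(i)] The function $R$ is quasi-convex on $[0,1]$: it is non-increasing up to some point, and non-decreasing after it.
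\item[(ii)] If $m\le S^\star(a,b,L_1)$ for some $L_1\le\log(1/x)$, then $m\le S^\star(a,b,L)$ for all $L\le L_1$.
\item[(iii)] Suppose that \eqref{eq:S} holds for some $w\in(0,1]$. Then $m(w-x)\le w$, and $m<S^\star(a,b,L)$ for all $L\le\log(w/x)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $R$ is continuous and decreases on $[0,x]$. On $(x,1]$, let
\[
\gamma(v)\triangleq v^k(1-v)^b,\qquad j(v)\triangleq\frac{v-x}{1-x}\,v^{-m}.
\]
On $(x,1)$ we have $\gamma'<0$, and the density of $B$ equals $-C_{a,b}\gamma'/j$. By \eqref{eq:R}, $R(v)$ is a positive constant times $\gamma(v)^{-1}\int_v^1(-\gamma')/j$. Hence $R'(v)$ has the sign of
\[
N(v)\triangleq\int_v^1\Big(\frac1{j(s)}-\frac1{j(v)}\Big)(-\gamma'(s))\,ds,\qquad\text{and}\qquad N'=\gamma\,j'/j^2 .
\]
The derivative $j'(v)$ has the sign of $v-m(v-x)$, which is affine in $v$ and positive at $x$. So there is $v_*\in(x,1]$ such that $j$ increases strictly on $(x,v_*]$ and decreases strictly on $[v_*,1]$. Thus $N$ increases on $(x,v_*]$ and is non-negative on $[v_*,1]$. This proves (i).

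(ii) We may assume that $L>0$. Let $p_1\triangleq e^{-L_1}$ and $p\triangleq e^{-L}$, so that $x\le p_1\le p<1$. If $v\ge x/p_1$, then $H(p,v)\le H(p_1,v)\le1$. If $v\le x/p_1$, then (i) gives
\[
H(p,v)\le R(v)\le\max\big(R(0),R(x/p_1)\big)=\max\big(1,H(p_1,x/p_1)\big)=1 .
\]
We conclude by \eqref{eq:H}.

(iii) Both claims are trivial if $w\le x$, so let $w>x$. We first check that $w\le v_*$ and $j'(w)\ge0$; the latter is the inequality $m(w-x)\le w$. If $w=1$, condition \eqref{eq:S} is equivalent to $j'(1)\ge0$, so $v_*=1$. If $w<1$, it says that $j(w)\le1=j(1)$. Since $j>j(1)$ on $[v_*,1)$, this forces $w<v_*$.

For $x<v\le w$ and $v\le s\le1$, we then have $j(s)\ge\min(j(v),j(1))=j(v)$. So $N\le0$ on $(x,w]$. Therefore $R$ is non-increasing on $[0,w]$, and $R<1$ on $(0,w]$.

The case $L\le0$ being trivial, let $0<L\le\log(w/x)$. Set $p\triangleq e^{-L}$ and $v_0\triangleq x/p\in(x,w]$. We have $H(p,0)=p^k<1$, and $H(p,v)\le R(v)<1$ for $v\in(0,v_0]$. By \eqref{eq:H}, it remains to show, when $v_0<1$, that $H(p,\cdot)$ is non-increasing on $[v_0,1]$. The derivative $\partial_vH(p,v)$ has the sign of
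\[
\Delta(v)\triangleq(1-p)\,\PP[B\ge v]-C_{a,b}\,v^{a-1}(1-v)^b(1-pv),
\]
and a direct computation gives
\[
\Delta'(v)=C_{a,b}\,v^{a-2}(1-v)^b\big((a+b)pv-(a-1)\big).
\]
So $\Delta$ is quasi-convex, and $\Delta(1)=0$. The function $R-H(p,\cdot)$ is non-negative and vanishes at $v_0$. Hence $\partial_vH(p,v_0)=R'(v_0)\le0$, that is, $\Delta(v_0)\le0$. It follows that $\Delta\le0$ on $[v_0,1]$.
\end{proof}

Part (ii) of the last proposition is the classical Bahadur--Rao asymptotic \cite{BR} in our setting. Part (i) is a one-sided version that is uniform in $y$.

\begin{proposition}\label{prop:fourier}
Let $y$ be bounded and measurable.
\begin{itemize}
\item[(i)] Let $M>0$ and $V\triangleq\int\min(y^2,M^2)\,d\nu_0$, and suppose that $n\triangleq\alpha V/M^2\ge2$. Then $D(y)\le c(n)/\sqrt{2\pi\alpha V}$, where $c(n)$ depends only on $n$ and decreases to $1$ as $n\to\infty$.
\item[(ii)] If $\int y\,d\nu_0=0$ and $V\triangleq\int y^2\,d\nu_0>0$, then $\sqrt{2\pi\alpha V}\,D(y)\to1$ as $\alpha\to\infty$.
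\end{itemize}
\end{proposition}

\begin{proof}
(i) By concavity, $\log(1+s^2y^2)\ge M^{-2}\min(y^2,M^2)\log(1+s^2M^2)$ for real $s$. Hence the characteristic function $\phi$ of $W_y/\sqrt{\alpha V}$ satisfies
\[
|\phi(\tau)|=\exp\Big(-\frac\alpha2\int\log\Big(1+\frac{\tau^2y^2}{\alpha V}\Big)d\nu_0\Big)\le\Big(1+\frac{\tau^2}n\Big)^{-n/2}\le\frac1{1+\tau^2/2}.
\]
By Fourier inversion, $W_y/\sqrt{\alpha V}$ has a density $\theta$ bounded by $c(n)/\sqrt{2\pi}$, where
\[
c(n)\triangleq\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(1+\frac{\tau^2}n\Big)^{-n/2}d\tau .
\]
This quantity decreases to $1$ by dominated convergence. The claim follows from
\begin{equation}\label{eq:Dint}
\sqrt{\alpha V}\,D(y)=\int_0^\infty e^{-z}\,\theta\big(z/\sqrt{\alpha V}\big)\,dz .
\end{equation}

(ii) Take $M=\sup|y|$. By the central limit theorem, $\phi(\tau)\to e^{-\tau^2/2}$ for each $\tau$. The domination above makes this convergence hold in $L^1(\mathbb R)$. So $\theta$ converges uniformly to the standard normal density, and \eqref{eq:Dint} tends to $1/\sqrt{2\pi}$.
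\end{proof}

\end{document}
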